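# THE COST OF CONVEXITY IN POLYNOMIAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## PART 1: GENERAL CONSIDERATIONS

### Introduction.

The question treated here is how much accuracy is lost when a polynomial approximating a convex function is itself required to be convex.

It is suggested by the first example in Rudin's report [9], where $t^4$ is approximated on $[0,1]$ by cubics in the least squares sense. The root mean square error is $1/210$ without the constraint and $1/60$ with it, so convexity costs a factor $7/2$. What becomes of this factor when $t^n$ is approximated by polynomials of degree less than $n$? Can such a factor grow steadily for one fixed elementary function? Both questions are sharp forms of the problem on orders of convergence with which that report closes.

The subject has developed greatly since [9] and Shisha [10]; see the survey of Kopotun, Leviatan, Prymak and Shevchuk [5]. In uniform monotone and convex approximation, an unconstrained error $O(n^{-a})$ implies a constrained error $O(n^{-a})$ [5, Sec. 11]. Colbrook and Drysdale [3] have recently obtained the convex analogue of Bernstein's limit for $|x|^a$, where the cost is accordingly bounded. For sign constraints on derivatives of order four or more, power rates can be lost (Bondarenko and Prymak [2]).

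Two older results are closer to the present ones. Lorentz and Zeller [6] constructed functions for which the ratio of the two errors has infinite upper limit. Chebyshev showed in 1873 that requiring a monic polynomial to be monotone multiplies its least deviation from zero by about $\pi n/2$ (see [5, Sec. 5]). In his problem the constraint falls on the error, while here it falls on the approximation. I have found no earlier determination of the cost for $t^n$, and no example in monotone or convex approximation for which the ratio tends to infinity through all degrees.

It will be shown that, in each norm $L^p[0,1]$ with $1\le p\le\infty$, the cost of convexity for $t^n$ is asymptotic to a constant times $n^{2/3}$. For $e^{-\lambda/t}$ with fixed $\lambda>2$, it lies between two constant multiples of
$$n^{(4/3\pi)\arctan\sqrt6}=n^{0.5021\ldots}.$$
Both results are proved for a sign constraint on a derivative of any fixed order $k$, provided in the second case that this derivative of the function is positive on $(0,1]$.

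The exponents have a common origin. Where the function is much smaller than the error, the oscillation of the error must be damped, or it would destroy convexity. The price of damping is a geometric mean with respect to a harmonic measure. For $t^n$ the error is about $4^{-n}$, the damping is by $n^{-k}$ on $[0,1/4]$, and this interval has arcsine measure $1/3$.

Part 1 states the results and constructs approximations whose error has a prescribed envelope. Part 2 applies the construction and proves matching lower bounds. The use of outer functions and geometric means is taken from Bernstein [1] and Szegő [12]. The saddle point calculation of Section 7 is of the kind used for Chebyshev coefficients by Miller [8].

### 1. Definitions and Notation.

Fix an integer $k\ge1$ and $1\le p\le\infty$, and let $1/p+1/p'=1$. The norm of $L^p(I)$, $I=[0,1]$, is written $\|\cdot\|$, and that of $L^p(J)$ is written $\|\cdot\|_J$. A polynomial $q$ is *$k$-convex* if $q^{(k)}\ge0$ on $I$. Let $E_n(f)$ be the distance from $f$ to the polynomials of degree $<n$, and $E_n^k(f)$ the distance to the $k$-convex ones. The *cost* is
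$$R_n(f)=E_n^k(f)/E_n(f).$$

The degree $n$ is always large. Positive constants $c,C,C_j$ do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$. The symbol $\operatorname{neg}(\mu)$ denotes a quantity which is $O(n^{-L}\mu)$ for every $L$. Put $\sigma=n^{-2/5}$.

By the substitution $t=\sin^2(\theta/2)$, functions on $I$ are identified with even $2\pi$-periodic functions of $\theta$. Polynomials become cosine polynomials of the same degree. Put
$$\varphi=\sqrt{t(1-t)}=\tfrac12|\sin\theta|,\qquad d\omega=\frac{dt}{\pi\varphi}=\frac{d\theta}{\pi}.$$
Let $S=[0,\frac14]$ and $S'=[\frac14,1]$. Then $S$ corresponds to $0\le\theta\le\pi/3$, and $\omega(S)=\frac13$. Define
$$G(g)=\exp\Big(3\int_S\log g\,d\omega\Big),\qquad \gamma_p=\Big(\frac1\pi\int_0^\pi|\cos x|^p\,dx\Big)^{1/p},\qquad\gamma_\infty=1 .$$

Derivatives in $t$ are written $g^{(j)}$, and derivatives in $\theta$ are written $\partial^jg$. For $0<\theta<\pi$,
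$$g^{(k)}=\varphi^{-k}\Big(\partial^kg+\sum_{j=1}^{k-1}b_j\varphi^{j-k}\partial^jg\Big),\tag{1.1}$$
where the $b_j$ are fixed trigonometric polynomials. For even $g$, the identity $\partial g(\theta)/\theta=\int_0^1\partial^2g(x\theta)\,dx$ gives
$$\max_{|\theta|\le\delta}|g^{(k)}|\le C\max_{j\le2k}\,\max_{|\theta|\le\delta}|\partial^jg|\qquad(0<\delta\le\pi/2),\tag{1.2}$$
with $C$ independent of $\delta$. The same holds about $\theta=\pi$.

Besides the inequalities of Markov and Nikolskii, two classical facts about polynomials are needed. The first is
$$E_n(t^n)\sim2\cdot4^{-n}\gamma_p(\pi/4)^{1/p}.\tag{1.3}$$
This is exact for $p=1,\infty$; for other $p$ see [1], [7]. The second is Bernstein's inequality [4]:
$$\|\varphi^kQ^{(k)}\|\le Cm^k\|Q\|\qquad(\deg Q\le m).\tag{1.4}$$

### 2. The Results.

**Definition 2.1:** $B=B_{k,p}$ is the supremum of $G(\varphi^ks^{(k)})$ over all $s\in C^\infty(S)$ with $s^{(k)}>0$ and $\|s\|_S\le1$.

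**Lemma 2.2:** $0<B<\infty$. Suppose $s\in L^p(S)$ and its $k$-th distributional derivative on $(0,\frac14)$ is a nonnegative measure, whose absolutely continuous part has density $g$. Then $G(\varphi^kg)\le B\|s\|_S$.

**Proof:** Positivity is clear. Let $W=t^k(\frac14-t)^k$. For smooth $s$ with $s^{(k)}>0$, the inequality of the means and integration by parts give
$$G(\varphi^ks^{(k)})\le G(\varphi^{k-1}/W)\,\frac3\pi\int_SWs^{(k)}dt\le C\|s\|_S .$$

For general $s$, take $s(\frac18+r(t-\frac18))$ with $r<1$, mollify it over a width $o(1-r)$, and add $\varepsilon t^k$. The result is smooth on $S$ and has norm at most $r^{-1/p}\|s\|_S+\varepsilon$. Its $k$-th derivative is at least $\varepsilon$, and along a suitable sequence $r\to1$ has lower limit at least $g$ almost everywhere. Apply Fatou's lemma to the logarithms, and then let $\varepsilon\to0$. ∎

**Theorem 2.3:** For every $k\ge1$ and $1\le p\le\infty$,
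$$R_n(t^n)\sim c_{k,p}\,n^{k/3},\qquad c_{k,p}=\big[\gamma_p\,B_{k,p}\,G(\pi\varphi/3)^{1/p}\big]^{-1/3}.$$
In particular $c_{1,\infty}=(\pi/6)^{1/3}$ and $c_{2,\infty}\approx0.331$.

The two special values are obtained in the Appendix.

**Theorem 2.4:** Let $k\ge1$ and $1\le p\le\infty$. Let $f(t)=e^{-\lambda/t}$, $f(0)=0$, where $\lambda>0$ is fixed and such that $f^{(k)}>0$ on $(0,1]$. Then
$$E_n(f)\asymp n^{-\frac13-\frac2{3p}}\exp\big(-\tfrac32\lambda^{1/3}n^{2/3}\big),\qquad R_n(f)\asymp n^{2k\Omega/3},$$
where $\Omega=\pi^{-1}\arctan\sqrt6$.

The hypothesis holds for every $\lambda$ if $k=1$, for $\lambda>2$ if $k=2$, and for all large $\lambda$ in general.

The exponent is transcendental. Indeed $2\cos2\pi\Omega=-10/7$ is not an algebraic integer, so $\Omega$ is irrational. Since $e^{2\pi i\Omega}$ is algebraic, the Gelfond–Schneider theorem applies.

### 3. Outer Functions.

For a real, even, integrable periodic function $h$, define
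$$H_h(\tau)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+e^{i\tau}}{e^{i\theta}-e^{i\tau}}\,h(\theta)\,d\theta\Big),\qquad\operatorname{Im}\tau>0 .$$
This is a power series in $e^{i\tau}$ with real coefficients and constant term $e^{\bar h}$, where $\bar h=\int_Ih\,d\omega$. The function $\log|H_h|$ is the Poisson integral of $h$. On the real axis $H_h=e^{h+i\tilde h}$, where $\tilde h$ is the conjugate function.

**Definition 3.1:** A sequence $h=h_n$ is *regular* if $|\partial^jh|\le C_j\sigma^{-j}\log n$ for all $j\ge0$.

**Lemma 3.2:** If $h$ is regular and $H=H_h$, then $n^{-C}\le|H|\le n^C$. On the real axis, for $j\ge1$,
$$|\partial^j\tilde h|\le C_jn^{9j/10},\qquad|\partial^jH|\le C_jn^{9j/10}e^h .$$

**Proof:** The first assertion follows from the Poisson representation. By Cauchy's inequality for the Fourier series, $|\partial^j\tilde h|\le C\max|\partial^{j+1}h|\le C_jn^{9j/10}$. The chain rule gives the last assertion. ∎

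### 4. Errors with a Prescribed Envelope.

Let $f$ be smooth on $I$, possibly depending on $n$. Let $h$ be regular and $H=H_h$. Define
$$D(\theta)=\sum_{j\ge0}e^{-ij\theta}\,\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f(\tau)}{H(\tau)}\,e^{i(n+j)\tau}d\tau ,$$
and suppose that the numbers $\mu=\mu_n>0$ satisfy
$$|D|\le\mu,\qquad|\partial^jD|\le C_jn^{9j/10}\mu .\tag{4.1}$$

**Lemma 4.1:** There is a polynomial $q_0$ of degree $<n$ such that $y_0=f-q_0$ satisfies
$$y_0=2\operatorname{Re}(HDe^{-in\theta})+\operatorname{neg}(\mu),\qquad|\partial^jy_0|\le(2+o(1))\,n^je^h\mu$$
for each fixed $j$, uniformly in $\theta$.

**Proof:** The function $De^{-in\theta}$ is the part of the Fourier series of $f/H$ with frequencies $\le-n$. Since $H$ has only nonnegative frequencies, $v=HDe^{-in\theta}$ has the same Fourier coefficients as $f$ at all frequencies $\le-n$.

Let $v_+$ be the part of $v$ with frequencies $\ge n$. By Lemma 3.2 and (4.1), the coefficient of $HD$ at a frequency $m\ge2n$ is $O(n^{C+9L/10}m^{-L}\mu)$ for every $L$. Hence $v_+$ and each of its derivatives is $\operatorname{neg}(\mu)$.

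All the Fourier coefficients involved are real. Therefore $y_0=2\operatorname{Re}(v-v_+)$ is even and agrees with $f$ at all frequencies of modulus $\ge n$, so $f-y_0$ is a polynomial of degree $<n$. Finally, Leibniz's rule gives
$$\partial^jv=He^{-in\theta}\big[(-in)^jD+O(n^{j-1/10}\mu)\big],$$
and the terms $\operatorname{neg}(\mu)$ are absorbed because $e^h\ge n^{-C}$. ∎

The envelope $e^h$ will now be chosen so that a slowly varying correction $s$ restores $k$-convexity. Fix $0<\varepsilon<1$ and let $3\sigma\le\theta_*\le\pi/3$. Let $\alpha>0$ and $s$ be smooth on $I$, possibly depending on $n$, with
$$|\partial^js|\le C_jn^{j/3}\quad(j\ge0),\qquad s^{(k)}\ge c\quad\text{for }0\le\theta\le\theta_*+2\sigma .$$
Put
$$h=\begin{cases}-(2k+1)\log n,&0\le\theta\le\sigma,\\ \log\big[(1-\varepsilon)(\varphi/n)^ks^{(k)}\big],&2\sigma\le\theta\le\theta_*+\sigma,\\ \log\alpha,&\theta_*+2\sigma\le\theta\le\pi.\end{cases}\tag{4.2}$$
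In each of the two gaps, take a convex combination of the neighboring expressions. The weight is a fixed smooth step function rescaled to width $\sigma$.

**Theorem 4.2:** Suppose that this $h$ is regular and that (4.1) holds. Suppose also that $f^{(k)}\ge0$ on $I$, and that
$$\mu=\operatorname{neg}\Big(\min_{\theta_*+\sigma\le\theta\le\pi}f^{(k)}\Big).$$
Then there is a $k$-convex polynomial $q$ of degree $<n$ with
$$f-q=2\operatorname{Re}(HDe^{-in\theta})-2\mu s+\operatorname{neg}(\mu).$$

**Proof:** The Fourier partial sum $s_n$ of $s$ of degree $n-1$ differs from $s$ by $\operatorname{neg}(1)$, and so does each derivative. Put $q=q_0+2\mu s_n$. By (1.1) and (1.2),
$$q^{(k)}=f^{(k)}-y_0^{(k)}+2\mu s^{(k)}+\operatorname{neg}(\mu).$$
There are three ranges of $\theta$ to consider.

(1) On $[0,\sigma]$, Lemma 4.1 and (1.2) give $|y_0^{(k)}|\le C\mu/n$, while $s^{(k)}\ge c$.

(2) On $[\sigma,\theta_*+\sigma]$, $h$ is at most the second expression in (4.2), since the first is the smaller on $[\sigma,2\sigma]$. Also $n\varphi\to\infty$ uniformly. Hence (1.1) gives $|y_0^{(k)}|\le(2+o(1))(1-\varepsilon)\mu s^{(k)}$.

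(3) On $[\theta_*+\sigma,\pi]$, all terms other than $f^{(k)}$ are $O(n^C\mu)$, and $f^{(k)}$ dominates them.

In each range $q^{(k)}\ge0$. ∎

## PART 2: THE TWO EXAMPLES

### 5. The Monomial: Upper Bound.

Define
$$Z=(3^{-1/p}B)^{-1/3}\,\gamma_p^{2/3}\exp\Big(\frac1p\int_{S'}\log(\pi\varphi)\,d\omega\Big).$$
Since $\int_I\log(\pi\varphi)\,d\omega=\log(\pi/4)$, formula (1.3) shows that the asymptotic relation of Theorem 2.3 is equivalent to
$$\kappa:=\frac{E_n^k(t^n)}{2\cdot4^{-n}}\sim Zn^{k/3}.\tag{5.1}$$

Apply Theorem 4.2 with $f=t^n$ and $\theta_*=\pi/3$. Take $s$ and $\alpha$ independent of $n$, with $s^{(k)}>0$ on $S$. Then $h$ is regular, and
$$\bar h=-\frac k3\log n+\frac13\log\big[(1-\varepsilon)G(\varphi^ks^{(k)})\big]+\int_{S'}\log\alpha\,d\omega+O(\sigma\log n).\tag{5.2}$$

The lowest term in the Fourier series of $t^n$ is $(-1/4)^ne^{-in\theta}$. Thus $D$ is the constant $(-1/4)^ne^{-\bar h}$, and one may take $\mu=4^{-n}e^{-\bar h}$. For $\theta\ge\pi/3+\sigma$ one has $f^{(k)}\ge t^n\ge4^{-n}e^{cn\sigma}$, so the last hypothesis holds. Consequently
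$$\kappa\le e^{-\bar h}\Big(\big\|(-1)^ne^h\cos(n\theta-\tilde h)-s\big\|+o(1)\Big).\tag{5.3}$$

Suppose $p<\infty$. The envelope $e^h$ is bounded, and tends to $0$ inside $S$ and to $\alpha$ inside $S'$. Since $\partial\tilde h=o(n)$ uniformly, the upper limit of the norm in (5.3) is at most
$$\big(\|s\|_S^p+\gamma_p^p\|\alpha\|_{S'}^p\big)^{1/p}+\|s\|_{S'} .$$
Take $s$ nearly extremal for $B$, scaled so that $\|s\|_S^p=\frac13$, and extend it smoothly with $\|s\|_{S'}$ small. Let $\alpha$ approximate $\gamma_p^{-1}(\pi\varphi)^{-1/p}$ on $S'$ from below, so that $\gamma_p^p\|\alpha\|_{S'}^p\le\frac23$.

Suppose $p=\infty$. Take $s$ nearly extremal, with $\|s\|<1$ and $s=0$ for $t\ge\frac14+\delta$. Take $1-\|s\|\le\alpha\le1-|s|$, with $\alpha=1$ for $t\ge\frac14+2\delta$. The norm in (5.3) is then at most $1$ for large $n$, and $\int_{S'}\log\alpha\,d\omega\to0$ as $\delta\to0$.

In both cases (5.2) and (5.3), with $\varepsilon\to0$, give $\limsup\kappa n^{-k/3}\le Z$.

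### 6. The Monomial: Lower Bound.

Let $q$ be a best $k$-convex approximation to $t^n$, and put
$$y=\frac{t^n-q}{E_n^k(t^n)},\qquad u=-y^{(k)},\qquad N=n-k .$$
Then $\|y\|=1$, so $y$ and $u$ are $O(n^C)$ on $I$. By (1.3), $\kappa\ge c$. For $\theta\le\pi/3-\sigma$ one has $t^N\le C4^{-n}e^{-cn\sigma}$. Since $q^{(k)}\ge0$, there is a positive $\eta=\operatorname{neg}(1)$ with
$$u+\eta\ge0\qquad(0\le\theta\le\pi/3-\sigma).\tag{6.1}$$

Subsequences may be taken freely in proving the lower bound. It will be supposed that $\|y\|_S\to X$ and $\|y\|_{S'}\to Y$.

Let $K_0\ge0$ be smooth and even, with support in $[-1,1]$ and integral $1$. Define local averages by
$$\langle g\rangle(\theta)=\sqrt n\int g(\tau)K_0\big(\sqrt n(\theta-\tau)\big)\,d\tau ,$$
and put
$$A=2\langle ue^{iN\tau}\rangle,\qquad a=(\varphi/n)^k|A| .$$
The function $A$ is a polynomial in $e^{i\theta}$, and $|A|$ is even. Its constant term has modulus $4^kn(n-1)\cdots(n-k+1)/\kappa$. Jensen's formula and $\int_I\log\varphi\,d\omega=-\log4$ therefore give
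$$\int_I\log a\,d\omega\ge-\log\kappa-o(1).\tag{6.2}$$

The integral will be estimated from above on the two sets
$$J_1=\{3\sigma\le\theta\le\tfrac\pi3-3\sigma\},\qquad J_2=\{\tfrac\pi3+3\sigma\le\theta\le\pi-3\sigma\}.$$
The rest of $I$ contributes at most $C\sigma\log n=o(1)$.

**Lemma 6.1:** Let $g$ be a real polynomial of degree $\le n$ which is $O(n^C)$ on $I$. Let $\psi$ be real, bounded and $2\pi$-periodic, with Fourier coefficients $|\psi_j|\le1$. Then, uniformly in $\psi$, $\theta$ and real $\beta$,
$$\langle g\,\psi(N\tau+\beta)\rangle=\psi_0\langle g\rangle+2\operatorname{Re}\big(\psi_1e^{i\beta}\langle ge^{iN\tau}\rangle\big)+\operatorname{neg}(1).$$

**Proof:** For $|j|\ge2$, all frequencies of $ge^{ijN\tau}$ have modulus at least $|j|n/3$. Averaging multiplies these terms by $O((|j|\sqrt n)^{-L})$ for every $L$. Sum over $j$. ∎

**Lemma 6.2:** Along a subsequence,
$$\limsup\Big(\int_{J_1}\log a\,d\omega+\frac k3\log n\Big)\le\frac13\log(BX).$$

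**Proof:** In Lemma 6.1 take $g=u+\eta$, and let $\psi$ be the Poisson kernel, $\psi_j=r^{|j|}$. On $J_1$ the left side is nonnegative by (6.1). Letting $r\to1$ and choosing $\beta$ suitably gives
$$|A|\le v:=\langle u\rangle+1/n\quad\text{on }J_1 .$$
(This is a local form of Fejér's bound for the top coefficient of a nonnegative trigonometric polynomial.) Since $\omega(J_1)=\frac13+O(\sigma)$, it remains to show that
$$\limsup\int_{J_1}\log(\varphi^kv)\,d\omega\le\tfrac13\log(BX).\tag{6.3}$$

Along a subsequence, $-y$ converges in distributions on $(0,\frac14)$ to a limit $s$. Both $u$ and $v$ converge to $s^{(k)}$, which is a nonnegative measure by (6.1). In particular $s$ is a function, and $\|s\|_S\le X$. Let $g$ be the density of the absolutely continuous part of $s^{(k)}$.

Put $W=t^k(\frac14-t)^k$. Let $t_1$ correspond to $\theta=\pi/3-\sigma$, and put $W_1=t^k(t_1-t)^k$. If $\theta\in J_1$ and $|\tau-\theta|\le n^{-1/2}$, then $(W\varphi)(\theta)\le C(W_1\varphi)(\tau)$. Hence
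$$\int_{J_1}Wv\,dt\le C+C\int_0^{t_1}W_1(u+\eta)\,dt\le C+C\Big|\int_0^{t_1}W_1^{(k)}y\,dt\Big|\le C .$$

Let $w_n=W\varphi v$ on $J_1$, and $w_n=1$ elsewhere in $S$. The measures $w_n\,d\omega$ have bounded mass, so a subsequence converges weakly on $S$. The absolutely continuous part of the limit is $w\,d\omega$, where $w=W\varphi g$.

For any such weakly convergent sequence of positive measures, the upper semicontinuity of entropy [11, Sec. 2.3] gives
$$\limsup\int_S\log w_n\,d\omega\le\int_S\log w\,d\omega .$$
Subtract the integral of $\log(W\varphi^{1-k})$. The left side of (6.3) is then at most $\frac13\log G(\varphi^kg)$, and Lemma 2.2 applies. ∎

**Lemma 6.3:**
$$\limsup\int_{J_2}\log a\,d\omega\le\frac23\log\frac{(3/2)^{1/p}Y}{\gamma_p}-\frac1p\int_{S'}\log(\pi\varphi)\,d\omega .$$

**Proof:** Insert (1.1) in the definition of $A$ and integrate by parts. On $J_2$, a derivative which does not fall on $e^{iN\tau}$ produces a factor $O(\sqrt n)$ in place of $N$. Also $\varphi(\tau)/\varphi(\theta)=1+O(n^{-1/10})$ on the averaging interval. Thus
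$$a\le2|\langle ye^{iN\tau}\rangle|+Cn^{-1/10}\sqrt n\int_{|\tau-\theta|\le n^{-1/2}}|y|\,d\tau .$$
The last term has norm $o(1)$ in $L^p(J_2)$.

For $1\le r<\infty$, apply Lemma 6.1 to $g=y$ and $\psi(x)=|\cos x|^{r-1}\operatorname{sgn}\cos x$. Here $\psi_0=0$ and $\psi_1=\gamma_r^r$. The same lemma with $g=1$ gives $\langle|\cos(N\tau+\beta)|^r\rangle=\gamma_r^r+o(1)$. Hölder's inequality now yields
$$2\gamma_r|\langle ye^{iN\tau}\rangle|\le(1+o(1))\langle|y|^r\rangle^{1/r}+\operatorname{neg}(1).$$

If $p<\infty$, take $r=p$ and integrate the $p$-th power. If $p=\infty$, let $r\to\infty$ after $n\to\infty$. In either case $\limsup\gamma_p\|a\|_{J_2}\le Y$. This is enough when $p=\infty$. When $p<\infty$, apply the inequality of the means to $a^p\pi\varphi$, using $dt=\pi\varphi\,d\omega$ and $\omega(J_2)\to\frac23$. ∎

Since $\|y\|=1$,
$$X^{1/3}Y^{2/3}\le(1/3)^{1/(3p)}(2/3)^{2/(3p)}.$$
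The two lemmas therefore give
$$\int_I\log a\,d\omega\le-\frac k3\log n-\log Z+o(1).$$
Comparison with (6.2) establishes (5.1), and with it the asymptotic relation of Theorem 2.3.

### 7. The Function $e^{-\lambda/t}$: Saddle Points.

From now on $f$ is the function of Theorem 2.4. Put
$$\rho=(8\lambda/n)^{1/3},\qquad\Lambda=n\rho,\qquad M=\Lambda^{-1/2}e^{-3\Lambda/4},\qquad\theta_*=\rho\sqrt{2/3}.$$
Note that $n\asymp\rho^{-3}$ and $\Lambda\asymp\rho^{-2}$. The theorem asserts that
$$E_n(f)\asymp M\rho^{2/p},\qquad E_n^k(f)\asymp M\rho^{2/p}\Lambda^{k\Omega}.\tag{7.1}$$

One has $f^{(j)}=f\,Q_j(1/t)$, where $Q_j$ is a polynomial of degree $2j$ with positive leading coefficient. By hypothesis, therefore, $f^{(k)}\ge cf$. Also $\lambda/t=4\lambda/\theta^2+O(1)$ and $4\lambda/\theta_*^2=3\Lambda/4$. Since $\Lambda\sigma/\rho=n^{3/5}$, it follows that
$$\max_{0\le\theta\le\theta_*-\sigma}f^{(k)}=\operatorname{neg}(M),\qquad M=\operatorname{neg}\Big(\min_{\theta_*+\sigma\le\theta\le\pi}f^{(k)}\Big).\tag{7.2}$$

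Let $\Gamma$ be the polygonal path through the points
$$-\pi+\tfrac i2,\quad e^{5\pi i/6},\quad0,\quad e^{\pi i/6},\quad\pi+\tfrac i2 .$$
Between $\Gamma$ and the real axis, $f(\tau)=\exp(-\lambda/\sin^2(\tau/2))$ is analytic and tends to zero at the origin faster than every power. So the integral over $[-\pi,\pi]$ of $f^{(j)}$, multiplied by any bounded periodic analytic function on the upper half-plane, may be moved to $\Gamma$.

Put $\tau_+=\rho e^{\pi i/6}$, $\tau_-=\rho e^{5\pi i/6}$, and $\Gamma_\pm=\{r\tau_\pm:|r-1|\le\Lambda^{-2/5}\}$.

**Lemma 7.1:** For every fixed $m$, the integral of $|\tau|^{-m}|fe^{in\tau}|$ over $\Gamma\setminus(\Gamma_+\cup\Gamma_-)$ is $\operatorname{neg}(M)$. Moreover,
$$\int_{\Gamma_\pm}|fe^{in\tau}|\,|d\tau|\asymp\Big|\int_{\Gamma_\pm}fe^{in\tau}d\tau\Big|\asymp\rho M .$$

**Proof:** On the horizontal segments $fe^{in\tau}=O(e^{-n/2})$. For $\tau=r\tau_+$ on $\Gamma$,
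$$f(\tau)e^{in\tau}=\exp\Big[-\Lambda e^{-\pi i/3}\Big(r+\frac1{2r^2}\Big)-\frac\lambda3+O(|\tau|^2)\Big],$$
and the values on the other ray are the complex conjugates.

The function $r+1/(2r^2)$ has its only minimum at $r=1$. On $\Gamma_+$ it equals $\frac32+\frac32(r-1)^2+O(\Lambda^{-6/5})$, which gives Gaussian integrals of the stated size. Elsewhere it exceeds $\frac32$ by at least $c\Lambda^{-4/5}$, and its growth as $r\to0$ absorbs the factor $r^{-m}$. ∎

Let $P$ be the Poisson measure on $[-\pi,\pi]$ at the point $\tau_+$, so that $\log|H_h(\tau_\pm)|=\int h\,dP$ for even $h$. Its density is $\asymp\rho/(\rho^2+\theta^2)$ and differs from the half-plane Poisson kernel by $O(\rho)$. The segment $[-\sqrt{2/3},\sqrt{2/3}]$ subtends the angle $\arctan\sqrt6$ at $e^{\pi i/6}$. Hence
$$P([-\theta_*,\theta_*])=\Omega+O(\rho^2).\tag{7.3}$$

If $\int|h|\,dP=O(\log n)$, the gradient of the Poisson integral of $h$ is $O(\rho^{-1}\log n)$ on $\Gamma_\pm$. In that case
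$$H_h(\tau)=(1+o(1))H_h(\tau_\pm)\quad\text{on }\Gamma_\pm.\tag{7.4}$$

Finally, put $V=(1+t/\rho^2)^{-3/2}$. Its norm in $L^r(I)$ is $\asymp\rho^{2/r}$ for $1\le r\le\infty$. Both $|\log V|$ and $|\log(\varphi/\rho)|$ have bounded integrals with respect to $P$.

### 8. The Function $e^{-\lambda/t}$: Upper Bounds.

Let $h$ be regular. Moving the integrals which define $D$ to $\Gamma$, and summing the geometric series, gives
$$D(\theta)=\frac1{2\pi}\int_\Gamma\frac{f(\tau)e^{in\tau}}{H(\tau)\,(1-e^{i(\tau-\theta)})}\,d\tau .$$
On $\Gamma$ one has $|1-e^{i(\tau-\theta)}|\ge1-e^{-\operatorname{Im}\tau}\ge c|\tau|$. By Lemma 7.1 and (7.4), $|\partial^jD|\le C_j\rho^{-j}M/|H(\tau_+)|$. So (4.1) holds with
$$\mu=CM\exp\Big(-\int h\,dP\Big).$$

First take $h=\log V$. Then $\mu\asymp M$, and Lemma 4.1 gives $E_n(f)\le CM\rho^{2/p}$.

Next use (4.2) with $\varepsilon=\frac12$, $\alpha=V$ and $s=s_0(t/\rho^2)$. Here $s_0$ is a fixed smooth function of compact support with $s_0^{(k)}=2$ on $[0,1]$. The second expression in (4.2) becomes
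$$k\log(\varphi/\rho)-k\log\Lambda,$$
and $h$ is regular.

The interval $[-\sigma,\sigma]$ and the transition intervals have $P$-measure $O(\sigma/\rho)=O(n^{-1/15})$. Hence (7.3) gives
$$\int h\,dP=-k\Omega\log\Lambda+O(1),\qquad\mu\asymp M\Lambda^{k\Omega}.$$
By (7.2), Theorem 4.2 applies. Since $e^h+|s|\le CV$, it gives $E_n^k(f)\le CM\rho^{2/p}\Lambda^{k\Omega}$.

### 9. The Function $e^{-\lambda/t}$: Lower Bounds.

**Lemma 9.1:** Fix $j\ge0$. Let $w$ be even, with $0\le w\le n^C$ and $\int|\log w|\,dP=O(\log n)$. Then every polynomial $q$ of degree $<n$ satisfies
$$\int_0^\pi|(f-q)^{(j)}|\,w\,d\theta\ge c\,\rho^{1-4j}M\exp\Big(\int\log w\,dP\Big).$$

**Proof:** Let $b$ be the Blaschke factor, in the variable $e^{i\tau}$, which vanishes at $\tau_-$. Then $b=o(1)$ on $\Gamma_-$, and $b=b(\tau_+)+o(1)$ on $\Gamma_+$, where $|b(\tau_+)|\to\sqrt3/2$.

Put $\Phi=bH_{\log w}$, so that $|\Phi|=w$ almost everywhere on the real axis. The function $q^{(j)}e^{in\theta}\Phi$ has only positive frequencies, and its integral over a period vanishes. Therefore
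$$2\int_0^\pi|(f-q)^{(j)}|\,w\,d\theta\ge\Big|\int_\Gamma fe^{in\tau}\,Q_j(1/t)\,\Phi\,d\tau\Big| .$$

On each of $\Gamma_\pm$, the factor $Q_j(1/t)$ has modulus $\asymp\rho^{-4j}$ and relative variation $o(1)$. By Lemma 7.1 and (7.4), the integral over $\Gamma_+$ has the asserted size, and that over $\Gamma_-$ is of smaller order. The remainder is $\operatorname{neg}(M)$, which is also of smaller order because $\exp(\int\log w\,dP)\ge n^{-C}$. ∎

Let $y=f-q$. Take first $j=0$ and $w=(\varphi/\rho)V$. Hölder's inequality gives
$$\int_0^\pi|y|\,w\,d\theta=\rho^{-1}\int_I|y|V\,dt\le C\rho^{1-2/p}\|y\| .$$
The lemma then shows that $\|y\|\ge cM\rho^{2/p}$ for every $q$ of degree $<n$. This proves the first half of (7.1). It also shows that any quantity $\operatorname{neg}(M)$ is $\operatorname{neg}(\|y\|)$.

Now let $q$ be $k$-convex. Two estimates for $y^{(k)}$ will be combined.

The first does not use the constraint. By Lemma 7.1 with $m$ in place of $n$, the $m$-th Fourier coefficient of $f$ is $O(\exp(-\frac32\lambda^{1/3}m^{2/3}))$. So $f$ differs from its partial sum of degree $2n$ by $\operatorname{neg}(M)$, and the same holds for each derivative. Applying (1.4) to this partial sum minus $q$ gives
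$$\|\varphi^ky^{(k)}\|\le Cn^k\|y\| .\tag{9.1}$$

For the second, let $t_1$ correspond to $\theta=\theta_*-\sigma$, so that $t_1\asymp\rho^2$. Put $W=(t/t_1)^k(1-t/t_1)^k$ on $[0,t_1]$, and $W=0$ elsewhere. Since $f^{(k)}$ and $q^{(k)}$ are nonnegative, $|y^{(k)}|\le2f^{(k)}-y^{(k)}$. By (7.2) and integration by parts,
$$\int_I|y^{(k)}|W\,dt\le\operatorname{neg}(M)+\Big|\int_0^{t_1}yW^{(k)}dt\Big|\le C\rho^{-2k+2/p'}\|y\| .\tag{9.2}$$

Take
$$w=\frac\varphi\rho\Big[\Big(\frac\varphi\rho\Big)^kV+\Lambda^kW\Big].$$
By (9.1), (9.2) and Hölder's inequality,
$$\int_0^\pi|y^{(k)}|\,w\,d\theta\le C\rho^{1-4k-2/p}\|y\| .$$

To bound $\log w$ from below, retain only the second term of $w$ on $|\theta|<\theta_*-\sigma$, and only the first elsewhere. The integral of $|\log W|$ with respect to $P$ over that interval is bounded. Thus (7.3) gives
$$\int\log w\,dP\ge k\Omega\log\Lambda-C,$$
and the hypotheses of Lemma 9.1 hold. With $j=k$, that lemma yields $\|y\|\ge cM\rho^{2/p}\Lambda^{k\Omega}$. Together with Section 8, this proves (7.1) and Theorem 2.4.

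### 10. Some Unsolved Problems.

The least squares constant $c_{2,2}$ is determined by Definition 2.1, but no closed form for it has been found.

Theorem 2.4 gives the order of the cost only. The two saddle points may interfere, and it is not decided here whether $n^{-2k\Omega/3}R_n(f)$ has a limit.

One may also ask for the supremum of $\liminf\log R_n(f)/\log n$ over all continuous convex functions $f$ which are not polynomials. Theorem 2.4, with $k=2$, shows that it is at least $4\Omega/3>\frac12$.

## APPENDIX: CONSTANTS IN THE UNIFORM NORM

For $p=\infty$, Theorem 2.3 gives $c_{k,\infty}=B^{-1/3}$. By Lemma 2.2, an extremal function need not be smooth at the ends of $S$.

### A1. Monotone Approximation.

If $\|s\|_S\le1$ and $s'>0$, then
$$G(\varphi s')\le\frac3\pi\int_Ss'\,dt\le\frac6\pi .$$
Equality holds for $s=6\theta/\pi-1$. Thus $B=6/\pi$, and
$$R_n(t^n)\sim(\pi n/6)^{1/3}.$$

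### A2. Convex Approximation.

Let $\theta_0\approx0.6368$ be the root in $(0,\pi/3)$ of
$$2\cos\theta_0=1+3\theta_0/\pi .$$
Put $t_0=\sin^2(\theta_0/2)$ and $W_0=\min\{t(1-4t_0),\,t_0(1-4t)\}$.

For convex $s$, the integral $\int_SW_0s''\,dt$ is the height at $t_0$ of the chord over $S$ above the graph of $s$. It is therefore at most $2\|s\|_S$, and the inequality of the means gives
$$B\le\frac6\pi\,G(\varphi/W_0).$$

Now let $s''=6/(\pi\varphi W_0)$, with $s(0)=s(\frac14)=1$. Then $\int_SW_0s''dt=2$, so $s(t_0)=-1$. Further,
$$s'(t_0)=\frac6\pi\Big[\frac{4\theta_0}{1-4t_0}-\frac{\pi/3-\theta_0}{t_0}\Big]=0$$
by the choice of $\theta_0$. Hence $\|s\|_S=1$, and this function attains the bound. It follows that
$$c_{2,\infty}=\Big[\frac6\pi\,G(\varphi/W_0)\Big]^{-1/3}.$$
Numerical evaluation gives $G(\varphi/W_0)\approx14.47$ and $c_{2,\infty}\approx0.331$.
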